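\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\bf On the sub-optimality of merging constraint and optimal control-Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging the Riccati function (the ``mother'') with a constraint-shaped function (the ``father'') gives a safe and locally optimal regulator for a constrained linear system. Blanchini, Fabiani and Grammatico made merging possible under a partial control-sharing condition, and left open how far its cost is from the constrained optimum. We show that the ratio can be exponential in the state dimension, with one input, one constraint, and partial control-sharing at every level of the Riccati function. The bound holds for every homogeneous father whose domain lies between a specified truncated ellipsoid and the constraint set, every merging that is an increasing function of the two parents, and every controller that decreases it. For the father proposed by those authors, and sharing at one level only, the ratio is unbounded with three states. For single-input systems this dimension is minimal: in the plane, the Riccati function never increases along a constrained-optimal trajectory. We also determine the worst-case ratio, up to a constant factor, in terms of the effort of the shared control law.
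\end{abstract}

\section{Introduction}
The linear-quadratic regulator (LQR) must be corrected wherever it would drive the state across a constraint. Merging \cite{AP,GBC} makes the correction at the level of control Lyapunov functions (CLFs), by combining the Riccati function with a second CLF adapted to the constraints. Blanchini, Fabiani and Grammatico \cite{BFG} build this second function from the constraints and the Riccati function alone. Their hypothesis, \emph{partial control-sharing}, is that one input can decrease the Riccati function and all active constraint functions together.

Such a design can be optimal near the origin. Its performance elsewhere is not quantified in \cite{BFG}, which lists sub-optimality bounds for merging as an open question. Here we establish limits on such bounds that no tuning of the smoothing, the merging formula or the feedback can overcome.

\subsection{Why should merging be costly?}
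It is known that CLF-based feedback may perform poorly when the CLF does not resemble the value function \cite{PND}. In merging, however, the mother is the exact unconstrained value function, and it is compatible with the constraints by hypothesis. One might therefore expect a moderate loss.

Related questions have been studied for barrier functions. Stability of LQR-type feedback under safety filters is analysed in \cite{MMA,KMB}, where \cite{KMB} finds a difference between two and three states. The best linear gain satisfying barrier inequalities globally is computed in \cite{MMOA}. These works concern prescribed controller structures. We know of no earlier comparison between the constrained optimum and \emph{all} controllers that decrease a merged function.

The loss comes from anticipation. An optimal controller may avoid a distant violation by a weak push that slowly raises both parents. Merging forbids this push, and the late correction that replaces it is expensive.

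\subsection{Contribution}
After formulating the problem (\S\ref{sec:pre}), we prove the following.
\begin{itemize}
\item For every large odd $n$, there is a problem with $n$ states, one input and one constraint, where partial control-sharing holds at every level and merging costs $e^{cn}$ times the optimum. This covers the design of \cite{BFG} and all fathers in Definition~\ref{def:father} (\S\ref{sec:exp}).
\item If sharing is assumed at one level only, as in \cite{BFG}, that design admits no uniform sub-optimality factor with three states (\S\ref{sec:three}).
\item If a continuous shared law spends at most $\kappa$ units of effort per unit decrease of the Riccati function, the factor $1+\kappa$ is achievable. No dimension-free bound has smaller order in $\kappa$ (\S\ref{sec:kappa}).
\item For planar single-input systems, requiring the Riccati function not to increase costs nothing (\S\ref{sec:plane}). The planar theorem of \cite{GBC} provides some shared control; ours concerns the optimal control.
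\end{itemize}

\section{Problem formulation and preliminaries}\label{sec:pre}
\subsubsection*{Notation}
$\|\cdot\|$ is the Euclidean norm and $\|v\|_R^2\coloneqq v^\top Rv$. For a convex function $D$, $\operatorname{dom}D$ is the set where it is finite and $\partial D$ is its subdifferential. Inputs are locally square integrable.

\subsection{An illustrative example}
\begin{example}\label{ex}
Consider $\dot x=Sx+Bv$ with output $y=f^\top x$, constraint $|y|\le1$, and
\begin{equation}\label{eq:ex}
S=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix},\;
B=\begin{bmatrix}2\\0\\-1\end{bmatrix},\;
f=\begin{bmatrix}1\\0\\1\end{bmatrix}.
\end{equation}
The energy $U=\|x\|^2$ satisfies $\dot U=2vB^\top x$. On the plane $y=1$ we have $B^\top x=3x_1-1$, which is positive if $U<5/9$. There, a negative input lowers both $y$ and $U$.

For $r$ slightly above $1/3$, the free motion
\begin{equation}\label{eq:xbar}
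\bar x(t)=\big(r\cos(1-t),\;r\sin(1-t),\;1-r\big)
\end{equation}
has $U<5/9$ and touches the constraint at $t=1$. The impulse response $2\cos t-1$ is positive on $[0,1]$, so a negative input anywhere in $[0,1]$ lowers $y(1)$. But $B^\top\bar x(t)<0$ until just before $t=1$, so an early correction raises $U$.\hfill$\square$
\end{example}

In general, we consider
\[
\dot x=Ax+Bu,\qquad J=\int_0^\infty\big(\|x\|_Q^2+\|u\|_R^2\big)\,dt,
\]
with $x\in\R^n$, $u\in\R^m$, $Q\succcurlyeq0$, $R\succ0$, $(A,B)$ controllable and $(A,Q)$ observable. Let $P\succ0$ solve $A^\top P+PA-PBR^{-1}B^\top P+Q=0$, and put $V(x)\coloneqq x^\top Px$. Writing $u=-R^{-1}B^\top Px+v$ and completing the square gives
\begin{equation}\label{eq:cost}
\dot x=\hat Ax+Bv,\qquad J=V(x(0))+\int_0^\infty\|v\|_R^2\,dt,
\end{equation}
where $\hat A$ is Hurwitz and $\hat A^\top P+P\hat A\preccurlyeq0$.

The constraint functions are $\psi_i(x)\coloneqq(f_i^\top x)^2$ for $i=1,\dots,s$, and $\Psi\coloneqq\max_i\psi_i$. A trajectory is \emph{admissible} if it stays in $\mc F\coloneqq\{\Psi\le1\}$ for all $t\ge0$. The infimum of $J$ over admissible trajectories from $x$ is $J^\star(x)$.

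\subsection{Partial control-sharing and merging: Background}
For $\mu>0$, let $\mc G_\mu\coloneqq\mc F\cap\{V\le\mu\}$.

\begin{definition}[Partial control-sharing \textup{\cite{BFG}}]
Let $\alpha,\beta>0$. The $(\alpha,\beta)$-partial control-sharing property holds on $\mc G_\mu$ if a locally bounded law $v$ satisfies, for all $x\in\mc G_\mu$,
\begin{align*}
\nabla V(x)(\hat Ax+Bv(x))&\le-\beta V(x),\\
\nabla\psi_i(x)(\hat Ax+Bv(x))&\le-\alpha\quad\text{if }\psi_i(x)=1.
\end{align*}
We call $v$ a \emph{shared law}.\hfill$\square$
\end{definition}

The design in \cite{BFG} fixes an integer $p\ge1$ and a number $\phi>0$, and sets $R_1=1-(V/\mu)^p-\sum_i\psi_i^p$ and $R_2=1-V/\mu$. The merged function is the R-composition
\begin{equation}\label{eq:R}
V_\wedge=1-\frac{\phi R_1+R_2-\sqrt{\phi^2R_1^2+R_2^2}}{\phi+1-\sqrt{\phi^2+1}}.
\end{equation}

\subsection{Problem formulation: The cost of merging}
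We keep just one feature of merging: the two parents cannot both increase between two instants.

\begin{definition}\label{def:father}
A \emph{father of level $\mu$} is any function $\Theta$ with
\begin{equation}\label{eq:father}
\Psi\le\Theta\le\max\{\Psi,V/\mu\}.
\end{equation}
An admissible trajectory is \emph{$\Theta$-merged} if there are no times $t<t'$ with both
\[
V(x(t))<V(x(t'))\quad\text{and}\quad\Theta(x(t))<\Theta(x(t')).
\]
The infimum of $J$ over such trajectories from $x$ is $J_\Theta(x)$.\hfill$\square$
\end{definition}

If $\Theta\ge0$ is positively homogeneous of degree two, then \eqref{eq:father} says exactly that $\mc G_\mu\subseteq\{\Theta\le1\}\subseteq\mc F$. No convexity or bound on complexity is imposed, and $\Psi$ is a father of every level.

Let $J_\downarrow(x)$ be the infimum of $J$ over admissible trajectories along which $V$ is non-increasing. For every father,
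\[
V\le J^\star\le J_\Theta\le J_\downarrow .
\]

\begin{remark}\label{rem:cover}
Suppose that $W=\Phi(V,\Theta)$, where $\Phi$ strictly increases whenever both arguments do. An admissible trajectory along which $W$ is non-increasing is then $\Theta$-merged. Hence $J_\Theta$ bounds from below the cost of every safe controller that decreases $W$, including dynamic and predictive ones.

The function $a+b-\sqrt{a^2+b^2}$ strictly increases when $a$ and $b$ do. Thus, for $s=1$, \eqref{eq:R} has the above form with $\Theta=\Psi$, whatever the values of $p$, $\phi$ and $\mu$.\hfill$\square$
\end{remark}

\section{Lower bounds on the cost of merging}
All our examples have $m=s=1$, and we write $y=f^\top x$. They belong to the following family, obtained by the usual inverse-optimality calculation \cite{Kal}.

\begin{lemma}\label{lem:fam}
Let $S=-S^\top$, let $(S,B)$ be controllable with $B\in\R^n$, and let $\sigma>0$. Put $\varepsilon=\sigma/\|B\|^2$, $R=1$ and
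\[
A=S-\sigma I+\varepsilon BB^\top,\qquad Q=2\sigma\varepsilon I-\varepsilon^2BB^\top .
\]
Then $Q\succ0$, $\hat A=S-\sigma I$ and $V=\varepsilon U$, where $U\coloneqq\|x\|^2$ satisfies
\begin{equation}\label{eq:U}
\dot U=-2\sigma U+2vB^\top x.
\end{equation}
Suppose also that $f^\top B>0$, and that $B^\top x>0$ for all $x\in\mc G_\mu$ with $y=1$. Then $(1,2\sigma)$-partial control-sharing holds on $\mc G_\mu$. If $f=B$, it holds for every $\mu$, with a linear shared law.\hfill$\square$
\end{lemma}

\begin{proof}
We have $Q\succcurlyeq\sigma\varepsilon I$, and $P=\varepsilon I$ solves the Riccati equation. Take $v=-My$ where $|y|=1$, and $v=0$ elsewhere. Then $vB^\top x\le0$ on $\mc G_\mu$, so $\dot V\le-2\sigma V$. By compactness, $\dot\Psi\le-1$ where $|y|=1$, provided that $M$ is large. If $f=B$, we may use $v=-My$ everywhere.
\end{proof}

\begin{remark}\label{rem:scale}
Multiplying $A,B,Q,R$ by the same $\lambda>0$ rescales time. It leaves $V$, $J^\star$ and $J_\Theta$ unchanged and multiplies $\alpha,\beta$ by $\lambda$. So it suffices to construct examples for some positive $\alpha,\beta$.\hfill$\square$
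\end{remark}

\subsection{Sharing at every level: An exponential gap}\label{sec:exp}
\begin{theorem}\label{th:exp}
There is an absolute constant $c>0$ with the following property. For all $\alpha,\beta>0$ and all sufficiently large odd $n$, there are a problem with $n$ states, $m=s=1$ and $Q\succ0$, a level $\mu$, and a state $x_0\in\frac1{20}\mc G_\mu$ with $0<J^\star(x_0)<\infty$, such that:
\begin{enumerate}
\item[i)] for every $\mu'>0$, $(\alpha,\beta)$-partial control-sharing holds on $\mc G_{\mu'}$, with a linear shared law;
\item[ii)] $J_\Theta(x_0)\ge e^{cn}J^\star(x_0)$ for every father $\Theta$ of level $\mu$.\hfill$\square$
\end{enumerate}
\end{theorem}

The plant is an integrator in parallel with a bank of oscillators. The output of the bank stays small for a long time $T$ and then has a spike. A cheap input offsets the spike by slowly charging the integrator. A merged trajectory might try to pay for this charge with energy drawn from the bank, since its $V$ need not be monotone. The next lemma, an analogue of the Clausius inequality, prevents this.

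\begin{lemma}\label{lem:cl}
On $[t_0,t_1]$, let $U$ be absolutely continuous and let $r$ be continuous, with $0<r(t_0)<r(t)<r(t_1)$ for $t_0<t<t_1$. Suppose that $U(t')\le U(t)$ whenever $t<t'$ and $r(t)<r(t')$. Then $\int_{t_0}^{t_1}\dot U/r\,dt\le0$.\hfill$\square$
\end{lemma}

\begin{proof}
Since $1/r=\int_r^\infty\rho^{-2}d\rho$, Fubini's theorem gives
\[
\int_{t_0}^{t_1}\frac{\dot U}{r}\,dt=\int_{r(t_0)}^\infty\frac1{\rho^2}\Big(\int_{\{t\,:\,r(t)<\rho\}}\dot U\,dt\Big)d\rho .
\]
For $\rho\ge r(t_1)$, the inner integral is $U(t_1)-U(t_0)\le0$.

Let $r(t_0)<\rho<r(t_1)$. We may assume that $\rho$ is not a local maximum value of $r$. Indeed, each such value is the maximum over an interval with rational endpoints, so there are only countably many. The set $\{r<\rho\}$ is a countable disjoint union of intervals, whose endpoints $a<b$ satisfy $r(a)\le\rho=r(b)$. Each $b$ is a limit of times $t'>a$ with $r(t')>\rho$. Hence $U(b)\le U(a)$, and the inner integral is again non-positive.
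\end{proof}

To generate the spike with few oscillators, we use random Fourier features \cite{RR}. Define
\[
k(t)\coloneqq\Big(\frac{\sin10t}{10t}\Big)^2,\qquad k_N(t)\coloneqq\frac1N\sum_{j=1}^N\cos\omega_jt .
\]

\begin{lemma}\label{lem:ker}
Let $0<\delta\le1\le L$ and $N\ge8\delta^{-2}\ln(100L/\delta)$. There are distinct $\omega_1,\dots,\omega_N\in(0,20)$ such that $|k_N-k|\le\delta$ on $[-L,L]$.\hfill$\square$
\end{lemma}

\begin{proof}
Draw the $\omega_j$ independently with density $(20-\omega)/200$ on $(0,20)$. They are almost surely distinct, and $\cos\omega_jt$ has mean $k(t)$. For fixed $t$, Hoeffding's inequality \cite{Hoe} bounds the probability of $|k_N(t)-k(t)|>\delta/2$ by $2e^{-N\delta^2/8}\le\delta/(50L)$.

Choose at most $41L/\delta$ points so that every $t\in[0,L]$ is within $\delta/80$ of one of them. With positive probability, the error is at most $\delta/2$ at all these points. The claim follows because $k_N-k$ is even and $40$-Lipschitz.
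\end{proof}

Now fix $T\ge100$ and $0<\eta\le1/10$. Put $\sigma=\eta/(1000T)$ and $L=4/\sigma$. Suppose that distinct frequencies in $(0,20)$ satisfy
\begin{equation}\label{eq:K}
\max_{|t|\le L}|k_N-k|\le\frac1{50},\qquad\eta^2\int_0^T|k_N|\,dt\le1 .
\end{equation}
Let $S_1$ be block diagonal with blocks $\omega_j\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and let $b=\sqrt{\eta/N}\,(1,0,\dots,1,0)^\top$. Then $b^\top e^{S_1t}b=\eta k_N(t)$. Apply Lemma~\ref{lem:fam} with state $x=(z,\xi)\in\R\times\R^{2N}$ and
\[
S=\operatorname{diag}(0,S_1),\qquad B=f=(1,b).
\]
The pair is controllable, because $S$ has simple eigenvalues and $B$ has a nonzero component in each block. Finally, set
\[
\mu=\frac{1200\,\varepsilon}{\eta},\qquad x_0=\Big(0,\;\frac3{2\eta}e^{-S_1T}b\Big).
\]

\begin{proposition}\label{prop:core}
For this problem, $x_0\in\frac1{20}\mc G_\mu$ and $0<J^\star(x_0)\le1/T$. Moreover, $J_\Theta(x_0)\ge1/625$ for every father $\Theta$ of level $\mu$.\hfill$\square$
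\end{proposition}

\begin{proof}
Starting from $x_0$, the output is $y=z+g+d$, where
\begin{gather*}
\dot z=-\sigma z+v,\qquad g(t)=\tfrac32e^{-\sigma t}k_N(t-T),\\
d(t)=\eta\int_0^te^{-\sigma(t-a)}k_N(t-a)v(a)\,da .
\end{gather*}
We have $k\ge0$, $k(t)\le0.01$ for $|t|\ge1$, and $\frac32e^{-\sigma L}<0.03$. By \eqref{eq:K}, for all $t\ge0$,
\begin{equation}\label{eq:g}
\begin{gathered}
-0.045\le g(t)\le1.5,\\
|g(t)|\le0.045\quad\text{if }|t-T|\ge1.
\end{gathered}
\end{equation}
Since $|y(0)|\le0.045$ and $\|x_0\|^2=9/(4\eta)$, we get $20x_0\in\mc G_\mu$ and $J^\star(x_0)\ge V(x_0)>0$.

\emph{Step 1: A cheap admissible input.} Let $v=-3/(4(T-1))$ on $[0,T-1]$, and $v=0$ afterwards. Then $-0.75\le z\le0$ and $|d|\le3\eta/4\le0.075$ at all times. On $[T-1,T+1]$, we have $z\le-0.75e^{-\sigma(T+1)}\le-0.7$. With \eqref{eq:g}, this gives $|y|\le0.875$ for all $t$. As $\varepsilon\le\sigma$,
\[
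J^\star(x_0)\le\frac9{4000T}+\frac9{16(T-1)}\le\frac1T .
\]

\emph{Step 2: Bounds along a cheap merged trajectory.} Suppose that a $\Theta$-merged trajectory from $x_0$ has $\int_0^\infty v^2dt\le1/625$. Since $k_N^2\le|k_N|$, the Cauchy--Schwarz inequality and \eqref{eq:K} give $|d|\le0.04$ on $[0,T]$. Hence
\begin{equation}\label{eq:yz}
|y-z|\le0.085,\quad|z|\le1.085\quad\text{on }[0,T-1].
\end{equation}
For $t\le T$, the forced response of $\xi$ has squared norm at most
\[
\eta\int_0^T\!\!\int_0^T|k_N(a-a')|\,|v(a)v(a')|\,da\,da'\le\frac2{625\,\eta},
\]
by \eqref{eq:K} and $2|v(a)v(a')|\le v(a)^2+v(a')^2$. Thus $\|\xi\|\le1.56/\sqrt\eta$. On $[0,T-1]$ it follows that $U\le3/\eta$, that is, $V/\mu\le0.05^2$. By \eqref{eq:father}, on this interval $\Theta=y^2$ whenever $|y|\ge0.05$.

\emph{Step 3: The integrator cannot be charged.} We claim that $y>-0.3$ on $[0,T-1]$. Otherwise, let $t_1$ be the first time with $y=-0.3$, and let $t_0$ be the last earlier time with $y=-0.05$. By Step~2, Lemma~\ref{lem:cl} applies on $[t_0,t_1]$ with $r=|y|$. On this interval \eqref{eq:U} reads $-v=(\dot U+2\sigma U)/(2|y|)$. Therefore
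\[
-\int_{t_0}^{t_1}v\,dt\le\sigma T\,\frac{3/\eta}{0.05}=0.06 .
\]
It follows that $z(t_0)-z(t_1)\le0.06+1.085\,\sigma T<0.061$. But \eqref{eq:yz} gives $z(t_0)-z(t_1)\ge0.25-0.17=0.08$. This proves the claim.

\emph{Step 4: The spike violates the constraint.} By Step~3 and \eqref{eq:yz}, $z(T-1)\ge-0.385$. Since $\int_{T-1}^T|v|\,dt\le0.04$, we get $z(T)\ge-0.425$. Hence
\[
y(T)\ge-0.425+1.5e^{-\sigma T}-0.04>1,
\]
which contradicts admissibility.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:exp}:}
Write $n=2N+1$ and take $\eta=T^{-1/2}$. The second condition in \eqref{eq:K} holds because $|k_N|\le1$. Since $L=4000\,T^{3/2}$, Lemma~\ref{lem:ker} provides the first if
\[
N\ge2\cdot10^4\ln\big(2\cdot10^7\,T^{3/2}\big).
\]
Choose $T$ to give equality. Then $T$ is a constant multiple of $e^{N/30000}$, and exceeds $100$ for large $n$. Proposition~\ref{prop:core} gives the ratio $T/625$, which proves ii). Since $f=B$, Lemma~\ref{lem:fam} and Remark~\ref{rem:scale} give i).\hfill$\blacksquare$

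\subsection{Sharing at one level: Three states suffice}\label{sec:three}
We now return to Example~\ref{ex} and to the father $\Psi$, which covers the design of \cite{BFG} by Remark~\ref{rem:cover}.

\begin{theorem}\label{th:three}
For all $\alpha,\beta,M>0$, there are a problem with $n=3$, $m=s=1$ and $Q\succ0$, a level $\mu$, and an interior point $x_0\ne0$ of $\mc G_\mu$, such that $(\alpha,\beta)$-partial control-sharing holds on $\mc G_\mu$, $J^\star(x_0)<\infty$, and $J_\Psi(x_0)\ge MJ^\star(x_0)$.\hfill$\square$
\end{theorem}

\begin{proof}
Fix $\tau\in(0,1/2]$. Put $\eta=\tau^2/16$, and take $r=1/3+\eta$ in \eqref{eq:xbar}. Let $\delta>0$ be small, depending on $\tau$. Apply Lemma~\ref{lem:fam} to \eqref{eq:ex} with $\sigma=\delta^2$, and set $x_0=(1+\delta)\bar x(0)$. Then $\|x_0\|^2<5/9$ and $|f^\top x_0|<1$. Choose $\mu$ with $V(x_0)<\mu<5\varepsilon/9$. Partial control-sharing follows from Example~\ref{ex}, Lemma~\ref{lem:fam} and Remark~\ref{rem:scale}.

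\emph{Step 1: The optimal cost.} Let $w$ be the minimum-energy input that steers $\bar x(0)$ to zero at time $1/2$, extended by zero. Its energy and its trajectory are bounded uniformly in $\tau$ and $\sigma\in[0,1]$. The input $v=\delta w$ produces from $x_0$ the state $e^{-\sigma t}\bar x(t)$, plus an $O(\delta)$ term that vanishes for $t\ge1/2$.

We have $0<f^\top\bar x\le1$ at all times, and $f^\top\bar x<1$ on $[0,1/2]$. So this input is admissible for small $\delta$. As $V(x_0)\le\delta^2$, we obtain $J^\star(x_0)\le C\delta^2$ with an absolute constant $C$.

\emph{Step 2: The merged cost.} Suppose that a $\Psi$-merged trajectory has $\int_0^\infty v^2dt\le\delta^2/(4\tau)$. Then $x=\bar x+O(\delta)$ on $[0,1]$, where implied constants may now depend on $\tau$. For $t\in[0,1-\tau]$,
\[
B^\top\bar x(t)\le-0.3(1-t)^2+3\eta\le-1.8\,\eta .
\]
Put $c_\tau=(\sin\tau)/4$. For small $\delta$, on this interval we have $y>0$, $U\le1$, $B^\top x\le-\eta$, and
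\[
\dot y=x_2-\sigma y+v\ge c_\tau+v .
\]
At almost every time with $v>-c_\tau$, we thus have $\dot\Psi>0$, which forces $\dot U\le0$. By \eqref{eq:U}, this gives $v\ge-\sigma/\eta$. If instead $v\le-c_\tau$, then $v\ge-v^2/c_\tau$. So the negative part of $v$ has integral $O(\delta^2)$ over $[0,1-\tau]$.

By Cauchy--Schwarz, $\int_{1-\tau}^1|v|\,dt\le\delta/2$. The impulse response $e^{-\sigma t}(2\cos t-1)$ lies in $(0,1]$ on $[0,1]$. Hence
\[
y(1)\ge(1+\delta)e^{-\delta^2}-\delta/2-O(\delta^2)>1,
\]
a contradiction. Thus $J_\Psi(x_0)/J^\star(x_0)\ge1/(4C\tau)$, and $\tau$ is arbitrarily small.
\end{proof}

\begin{remark}
Both lower bounds also apply to controllers that decrease any gradient-type merging \cite{GBC} of $V$ and $1-R_1$. This means a function $W$ with $\nabla W=\gamma_1\nabla V+\gamma_2\nabla(1-R_1)$, where $\gamma_1,\gamma_2\ge0$ are continuous and never both zero.

Indeed, the proofs only compare states whose outputs have the same sign. Suppose that $V$ and $\Psi$ are both larger at the second state. Join the states by rotating the component orthogonal to $f$, and then linearly interpolating the squared lengths of the components along and orthogonal to $f$. Then $W$ is constant on the first piece and strictly increasing on the second.\hfill$\square$
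\end{remark}

\section{Upper bounds: Control effort and planar systems}
The bounds below concern $J_\downarrow$, and hence every $J_\Theta$. They show where the lower bounds are sharp. They are not guarantees for the particular gradient feedback used in \cite{BFG}.

\subsection{A tight bound in terms of the shared law}\label{sec:kappa}
We say that a continuous shared law has \emph{effort ratio} $\kappa>0$ if
\[
\|v(x)\|_R^2\le-\kappa\,\nabla V(x)(\hat Ax+Bv(x))\quad\text{on }\mc G_\mu .
\]
Part i) of the next result is the standard argument of relaxed dynamic programming \cite{LR}. Part ii) shows that optimizing over all merged trajectories does not improve its order.

\begin{theorem}\label{th:kappa}
\begin{enumerate}
\item[i)] If a shared law with effort ratio $\kappa$ exists, then $J_\downarrow\le(1+\kappa)J^\star$ on $\mc G_\mu$.
\item[ii)] There is an absolute constant $c'>0$ with the following property. For all large $\kappa$, some problem with $m=s=1$, of dimension depending on $\kappa$, has such a law and a state $x_0\in\mc G_\mu\setminus\{0\}$ with $J_\Theta(x_0)\ge c'\kappa J^\star(x_0)$ for every father $\Theta$ of level $\mu$.\hfill$\square$
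\end{enumerate}
\end{theorem}

\begin{proof}
i) The closed-loop vector field is continuous and points into the compact convex set $\mc G_\mu$. By Nagumo's theorem \cite{BM}, each $x\in\mc G_\mu$ has a closed-loop trajectory that stays in $\mc G_\mu$. Along it, $V$ is non-increasing and $\int_0^\infty\|v\|_R^2dt\le\kappa V(x)$. Now use \eqref{eq:cost} and $V\le J^\star$.

ii) Take $\eta=1/10$ in Proposition~\ref{prop:core}, and $\delta=1/T$ in Lemma~\ref{lem:ker}. Then \eqref{eq:K} holds, since $\int_0^T|k_N|\,dt\le1+\int_0^\infty k\,dt=1+\pi/20$.

On $\mc G_\mu$ we have $|f^\top Sx|\le20\sqrt\eta\,\|\xi\|\le20\sqrt{1200}<700$. So $v=-700y$ is a shared law. By \eqref{eq:U}, it gives $-\dot V\ge1400\,\varepsilon y^2$, and therefore has effort ratio
\[
\kappa=350/\varepsilon=3.85\cdot10^6\,T.
\]
The cost ratio is at least $T/625$, and $T\ge100$ is arbitrary.
\end{proof}

\subsection{Planar systems: No loss}\label{sec:plane}
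\begin{theorem}\label{th:plane}
Let $n=2$ and $m=1$, with any number of constraints. If $J^\star(x_0)<\infty$, then $V$ is non-increasing along the optimal admissible trajectory from $x_0$. Hence $J_\downarrow=J_\Theta=J^\star$ for every father $\Theta$.\hfill$\square$
\end{theorem}

\begin{proof}
Rescale the input so that $R=1$. The function $D\coloneqq J^\star-V$ is the infimum of $\int_0^\infty v^2dt$ over admissible trajectories. It is convex and vanishes near the origin. Weak compactness and strict convexity in $L^2$ show that $D$ is lower semicontinuous, and that the infimum is uniquely attained when finite. Put $H(x,q)\coloneqq2q^\top\hat Ax-(B^\top q)^2$, so that
\[
v^2+2q^\top(\hat Ax+Bv)=H(x,q)+(v+B^\top q)^2 .
\]

\emph{Step 1: The Hamilton--Jacobi equation} (cf.\ \cite{RW}). Along an optimal trajectory, $D$ decreases at rate $v^2$. If $2q\in\partial D(x(t))$, the subgradient inequality therefore gives, for $h>0$,
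\begin{equation}\label{eq:DP}
\int_t^{t+h}\big[H(x(a),q)+(v(a)+B^\top q)^2\big]\,da\le0 .
\end{equation}
Thus $H(x,q)\le0$ whenever $2q\in\partial D(x)$.

Let $x$ be interior to $\operatorname{dom}D$. Run the system backwards from $x$ for a short time $h$, with the constant input $-B^\top q$, and call the resulting state $x'$. This arc stays in $\mc F$, so
\[
2q^\top(x'-x)\le D(x')-D(x)\le h(B^\top q)^2 .
\]
Dividing by $h$ and letting $h\to0$ gives $H(x,q)\ge0$. Hence $H(x,q)=0$ for all $2q\in\partial D(x)$.

Since $\partial D(x)$ is convex, the form of $H$ forces $B^\top q$ to take a single value on it. This value is continuous on the interior of $\operatorname{dom}D$, where $\partial D$ is locally bounded and has closed graph.

\emph{Step 2: Monotonicity along rays.} Fix $x\in\operatorname{dom}D$. Let $e(a)$ be the infimum of $\int_0^\infty v^2dt$ from $x$ under the constraint $\Psi\le a$. The function $e$ is convex. By scaling, $D(\sqrt\rho\,x)=\rho\,e(1/\rho)$, which is the perspective of $e$ and hence convex in $\rho>0$.

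For $0<r<1$, the point $rx$ is interior to $\operatorname{dom}D$. Choose $2q_r\in\partial D(rx)$ and put
\[
\Lambda_r\coloneqq q_r^\top x/r,\qquad\nu_r\coloneqq-B^\top q_r/r .
\]
Then $\Lambda_r$ lies between the one-sided derivatives of $\rho\mapsto D(\sqrt\rho\,x)$ at $r^2$, so it is non-decreasing in $r$. By Step~1, $\nu_r$ is continuous. Both vanish for small $r$.

\emph{Step 3: Planar geometry.} Suppose that $x$ is not parallel to $B$. Since $n=2$, there are unique $w,\lambda\in\R$ with
\[
\hat Ax+Bw=-\lambda x .
\]
Call $x$ \emph{regular} if, in addition, $\lambda\ne0$. For regular $x$, the equation $H(rx,q_r)=0$ becomes
\begin{equation}\label{eq:ray}
(\nu_r-w)^2=w^2-2\lambda\Lambda_r .
\end{equation}
The affine function $\ell(\nu)\coloneqq\nabla V(x)(\hat Ax+B\nu)$ satisfies $\ell(0)\le0$ and $\ell(w)=-2\lambda V(x)$. We claim that $\ell(\nu_r)\le0$.

If $\lambda>0$, then \eqref{eq:ray} shows that $|\nu_r-w|$ is non-increasing. By continuity, $\nu_r$ stays between $0$ and $w$, where $\ell\le0$.

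If $\lambda<0$, then $\ell(w)>0$, so $w\ne0$. Now \eqref{eq:ray} gives $|\nu_r-w|\ge|w|$, and continuity gives $\nu_rw\le0$. Again $\ell(\nu_r)\le0$.

\emph{Step 4: The optimal trajectory.} Let $t>0$ be a Lebesgue point of $v$ and $v^2$ at which $x=x(t)$ is regular. We first show that $q_r$ stays bounded as $r\to1$.

Otherwise, take a sequence along which $\|q_r\|\to\infty$ and $q_r/\|q_r\|\to\hat q$. The subgradient inequality shows that $\hat q$ is an outer normal to $\operatorname{dom}D$ at $x$, and hence $\hat q^\top x>0$. From $H(rx,q_r)=0$ we get $B^\top\hat q=0$. Thus $\hat q^\top\dot x(t)=-\lambda\hat q^\top x\ne0$. This is impossible: the trajectory lies in $\operatorname{dom}D$, so $\hat q^\top x(\cdot)$ has a maximum at $t$.

Hence $q_r\to q$ along a sequence, with $2q\in\partial D(x)$ and $H(x,q)=0$. By \eqref{eq:DP}, $v(t)=-B^\top q=\lim\nu_r$. Step~3 then gives $\dot V\le0$ at time $t$.

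It remains to treat non-regular states. Take $c_0\ne0$ orthogonal to $B$. By controllability, $\chi_1=c_0^\top x$ and $\chi_2=c_0^\top\hat Ax$ are coordinates, and $\dot\chi_1=\chi_2$. A state is non-regular exactly when $\chi_1\chi_2=0$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So at almost every non-regular time we have $\chi_2=\dot\chi_2=0$, and hence $\dot x=0$. Therefore $\dot V\le0$ almost everywhere.
\end{proof}

\section{Conclusion and outlook}
Partial control-sharing certifies safety and stability, but it does not by itself bound the cost of merging. For single-input systems, the best merged trajectory is optimal with two states, while with three states the design of \cite{BFG} can lose an arbitrary factor. With sharing at every level, the loss can still be exponential in the dimension, and in the worst case it is of the order of the effort ratio.

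Our examples are lightly damped and have expensive control, and we have not optimized the constants. We do not know whether, for one input and one constraint, sharing at every level gives a finite factor in each fixed dimension. By Theorem~\ref{th:exp}, such a factor would have to grow at least exponentially along odd dimensions.

\end{document}
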